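# Cluster-DAGs Beyond Ancestral Graphs: Observational Equivalence Under Disjoint Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variables of a cluster share a hidden cause, conditional independence tests can miss the cluster's entire internal structure. We determine what the full observational model reveals, with all its equality and inequality constraints. Our models are acyclic, with finite-valued variables, independent hidden causes and no selection.

The main theorem covers graphs in which each variable has at most one hidden confounder. Two such graphs generate the same distributions if and only if they have the same skeleton, minimal collider paths and *v-paths*, which are certain directed paths out of unshielded colliders. This extends the Verma–Pearl theorem and gives a polynomial-time equivalence test. Given such a graph and a compatible Cluster-DAG, we find in polynomial time every direct edge and confounded pair shared by all equivalent compatible graphs of this class.

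We also allow unrestricted confounding inside clusters. If no two clusters are joined by both a directed and a bidirected edge, we characterize model inclusion and obtain a unique sparsest equivalent graph. For Cluster-DAGs, instrumental inequalities recover that graph from a positive distribution, under a faithfulness condition that is satisfiable but not generic.

## 1 Introduction

A Cluster-DAG (C-DAG) groups variables and specifies the causal relations between groups (Anand et al., 2023). Ruiz de Vargas, Padh and Kilbertus (2026) use it as background knowledge for learning the graph over individual variables. Their Cluster-FCI algorithm returns a partial ancestral graph (PAG). They observe that this format can discard causal information, and they propose looking beyond ancestral graphs. They also name the obstacle: it seems impossible to tell whether two variables are joined by a direct effect, a hidden confounder, or both.

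This obstacle is most serious inside a cluster, since variables are often grouped because they share a background process. A single hidden cause can remove every conditional independence among them. The graph still restricts the distribution, however, because parent clusters act as instruments. To use these restrictions, we need to know when two graphs generate the same set of distributions. Our contributions are:

- **An equivalence theorem.** We characterize observational equivalence when each variable has at most one hidden confounder (Theorem 1). The two graphs need not share a causal order or a confounding pattern. The class contains all DAGs and the instrumental, front-door, Verma and Bell graphs.
- **Complete orientation.** Within this class, we determine which direct edges and confounded pairs are forced by the observational model and a C-DAG (Theorem 2). In particular, we determine when a pair must have both.
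- **Unrestricted confounding inside clusters.** We characterize model inclusion for cluster graphs in which no pair carries both edge types (Theorem 3). For C-DAGs, we give an algorithm that is sound and complete under a strong faithfulness condition (Theorem 4).

### 1.1 Related work

**Equivalence by conditional independence.** Verma and Pearl (1990) characterize equivalent DAGs. Zhao et al. (2005) and Ali et al. (2009) do so for ancestral graphs, the former through minimal collider paths. FCI is complete without background knowledge (Zhang, 2008) and with tiers that exclude cross-tier confounding (Andrews et al., 2020). General edge-mark knowledge is studied by Venkateswaran and Perković (2024), and a recent preprint shows that complete identification with background knowledge is NP-hard (arXiv:2612.24476). These results use only conditional independences.

**Observational equivalence.** Hidden variables also induce other equalities (Tian and Pearl, 2002; Evans, 2018) and inequalities (Pearl, 1995; Evans, 2012). Evans (2016) studies the resulting equivalence problem, shows that the skeleton is invariant, and gives a rule for splitting a hidden variable. Henson et al. (2014) give a rule for adding edges. Our two graph moves are versions of these rules. Our separating distributions build on the copying, parity and support arguments of Evans (2016, 2021) and Fraser (2020). Ansanelli et al. (2025) classify graphs with three observed variables and partly classify those with four.

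**Discovery with instruments.** Chen et al. (2024) learn confounded networks from instruments in linear models. We assume no functional form.

**Research gap.** We know of no earlier necessary and sufficient graphical criterion for observational equivalence on a class of unbounded size that contains all DAGs and the instrumental, Verma and Bell graphs. The main work below is to prove that a short list of invariants is complete.

### 1.2 Preliminaries on hidden variable models

Let $V$ be a set of $n$ variables, each with a fixed finite state space containing $\{0,1\}$.

**Definition 1 (District graph).** A *district graph* $G$ is a DAG on $V$ together with a partition of $V$ into *districts*. Write $D(v)$ for the district of $v$. The model $M(G)$ is the set of distributions generated by equations
$$X_v=f_v\big(X_{pa(v)},U_{D(v)}\big),$$
where the hidden variables $U_D$ are independent. Graphs $G,H$ are *equivalent* if $M(G)=M(H)$.

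Private noise can be absorbed into $U_D$. Directed paths may leave a district and return to it.

We write $u\leftrightarrow v$ for distinct vertices of one district, and call such vertices *confounded*. We write $u\mathbin{*\!\!\to}v$ if $u\to v$ or $u\leftrightarrow v$. Two vertices are *adjacent* if joined by either kind of edge, and the adjacencies form the *skeleton*. The *inputs* of $v$ are $in(v)=pa(v)\setminus D(v)$. A directed path $q_0\to\dots\to q_k$ is *shortcut-free* if there is no edge $q_i\to q_j$ with $j>i+1$.

We may replace $U_D$ by the tuple of functions $f_v(\cdot,U_D)$, $v\in D$. So we assume that each $U_D$ takes finitely many values, all with positive probability. An almost sure statement then holds for every joint value of the hidden variables. Acyclicity gives the factorization (Tian and Pearl, 2002)
$$P(x)=\prod_D Q_D(x),\qquad Q_D(x)=\Pr\big[f_v(x_{pa(v)},U_D)=x_v\text{ for all }v\in D\big].\tag{1}$$

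## 2 Observational equivalence of district graphs

For nonadjacent $a,b$, let $Col(a,b)=\{q: a\mathbin{*\!\!\to}q\text{ and }b\mathbin{*\!\!\to}q\}$.

**Definition 2 (Pattern).** The *pattern* of $G$ consists of its skeleton and the following data for each nonadjacent pair $\{a,b\}$:

1. The *v-structures*, given by the vertices of $Col(a,b)$.
2. The *w-structures* $a\to h\leftrightarrow l\leftarrow b$ with $h,l\notin Col(a,b)$.
3. The *v-paths*. These are the shortcut-free directed paths $q_0\to\dots\to q_k$ on which $q_0$, and no other vertex, lies in $Col(a,b)$, and on which only $q_k$ may equal $a$ or $b$.

Since districts are cliques, items 1 and 2 list the minimal collider paths. A v-path may return to $a$ or $b$, which cannot happen in an ancestral graph.

**Definition 3 (Cuts, entry paths, core).** A set $S\subseteq V\setminus\{v\}$ *cuts* $v$ if every directed path from outside $D(v)$ to $v$ contains a vertex of $S$. An *entry path* is a shortcut-free path $x\to v_1\to\dots\to v_k$, $k\ge1$, with all $v_i$ in one district and $x$ outside it. The *core* of $G$ keeps the districts and the directed edges that lie on entry paths.

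**Definition 4 (Split, reduction).** A *split* of a district is a partition into nonempty sets $(D_1,D_2)$ such that no directed edge goes from $D_2$ to $D_1$ and
$$in(u)\subseteq in(v)\quad\text{for all }u\in D_1,\ v\in D_2.$$
Applying it makes $D_1,D_2$ separate districts and adds all edges from $D_1$ to $D_2$. A graph is *reduced* if it equals its core and has no split. A *reduction* of $G$ is a reduced graph obtained by repeatedly taking cores and applying splits.

**Theorem 1 (Characterization of observational equivalence).** *Let $G,H$ be district graphs on $V$, with any reductions $G^*,H^*$. The following are equivalent:*

*(i) $M(G)=M(H)$.*

*(ii) $G$ and $H$ have the same pattern.*

*(iii) $G^*$ and $H^*$ have the same districts, their underlying DAGs are Markov equivalent, and they agree on all edges at confounded vertices.*

*Equivalence therefore does not depend on the state spaces. It can be decided in polynomial time.*

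The proof is in Appendices A.1–A.4.

### 2.1 Comparison to Markov equivalence

**The new invariants are needed.** The instrumental graph $z\to x\to y$, $x\leftrightarrow y$ and its mirror image $y\to x\to z$, $x\leftrightarrow z$ have patterns that differ only in their v-paths. Next take $z\to h\to l$, $h\leftrightarrow l$, $h\to t$, and add either $t\to l$ or $l\to t$. These two patterns differ only in a w-structure.

**One PAG can hide $2^{\Omega(n^2)}$ models.** Consider the C-DAG $\{x\}\to C$, where $C=\{r,a_1,\dots,a_m,b_1,\dots,b_m\}$ is one district. Put $x\to r\to a_i$ for all $i$, and give each $b_j$ any nonempty set of parents among the $a_i$.

None of these graphs implies a conditional independence, because $x\to r\leftrightarrow v$ is an inducing path for each $v\in C\setminus\{r\}$. Cluster-FCI therefore cannot distinguish them. But every path $r\to a_i\to b_j$ is a v-path for $\{x,b_j\}$, so all $(2^m-1)^m$ graphs have different models.

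**Disjointness cannot simply be dropped.** Three variables with one common cause have the same pattern as three variables with a separate cause for each pair. Their models differ (Fritz, 2012).

## 3 Causal discovery with C-DAGs

### 3.1 Complete orientation under disjoint confounders

A district graph is *compatible* with a C-DAG if every district lies in one cluster and every edge between clusters follows an edge of the C-DAG. Fix a compatible $G$ and a reduction $G^*$. Let $\mathcal K$ be the set of compatible district graphs equivalent to $G$.

Consider the DAGs that are Markov equivalent to the DAG of $G^*$ and agree with it on edges between clusters and on edges at its confounded vertices. Let $E$ be their essential graph, in which an edge is directed exactly when all of them agree on it. For distinct districts of $G^*$, say that $D_2$ *absorbs* $D_1$ if they lie in one cluster and
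$$D_1\cup pa_E(D_1)\subseteq pa_E(y)\quad\text{for all }y\in D_2.$$

**Theorem 2 (Sound and complete orientation).** *For distinct $u,v$:*

*(i) Every graph in $\mathcal K$ has $u\leftrightarrow v$ if and only if $G^*$ does.*

*(ii) If $u\leftrightarrow v$ in $G^*$, then every graph in $\mathcal K$ has $u\to v$ if and only if $G^*$ does.*

*(iii) If $u,v$ lie in different districts $D_1,D_2$ of $G^*$, then every graph in $\mathcal K$ has $u\to v$ if and only if $u\to v$ in $E$ and $D_2$ does not absorb $D_1$. In that case no graph in $\mathcal K$ has $u\leftrightarrow v$.*

*These conditions can be evaluated in polynomial time from $G$ and the C-DAG.*

The proof is in Appendix A.5. The arrows here denote direct effects, whereas those of a PAG denote ancestral relations.

### 3.2 Unrestricted confounding and Cluster-IV

We now allow confounders to overlap. Let the cluster graph be an acyclic directed mixed graph (C-ADMG). It is *bow-free* if no two clusters are joined by both a directed and a bidirected edge. This includes every C-DAG and every ancestral C-ADMG.

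A DAG $G$ is *compatible* if its edges between clusters follow directed cluster edges. Let $M_C(G)$ contain the distributions generated by $G$ with any independent hidden causes, subject to one restriction: two clusters may share a hidden cause only if a bidirected edge joins them. Define cuts, entry paths and the core with clusters in place of districts.

**Theorem 3 (Inclusion and equivalence).** *Let $G,H$ be DAGs compatible with a bow-free C-ADMG. Then $M_C(G)\subseteq M_C(H)$ if and only if $pa_H(v)$ cuts $v$ in $G$ for every $v$. The models are equal if and only if the cores are equal. The core of $G$ has the same model as $G$ and is a subgraph of every compatible DAG with that model.*

For a C-DAG, cuts can be tested. Let $C$ be a cluster, $\Pi$ the union of its parent clusters, and $W=\Pi\cup C$. For positive $P$, $v\in C$ and $S\subseteq W\setminus\{v\}$, put
$$T(v,S)=\max_s\sum_y\max_\pi P\big(X_v=y,\ X_{S\cap C}=s_{S\cap C}\mid X_\Pi=\pi\big),$$
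where $\pi$ ranges over values that agree with $s$ on $S\cap\Pi$. The condition $T(v,S)\le1$ is the instrumental inequality of Pearl (1995), with the parent clusters as instrument. Call $P$ *IV-faithful* to $G$ if $T(v,S)>1$ whenever $S$ does not cut $v$.

**Algorithm 1 (Cluster-IV).** For each cluster $C$ and each $v\in C$:

1. Set $A=B=\emptyset$.
2. Find $u\in W\setminus(A\cup B\cup\{v\})$ with $u\in\Pi$ or $T(u,W\setminus(A\cup\{u\}))>1$. If there is none, output $B$ as the parent set of $v$.
3. If $T(v,W\setminus(A\cup\{u,v\}))>1$, add $u$ to $B$. Otherwise add it to $A$. Return to step 2.

**Theorem 4 (Cluster-IV is sound and complete under IV-faithfulness).** *Let $G$ be compatible with a C-DAG, and let $P\in M_C(G)$ be positive.*

*(i) If $S$ cuts $v$, then $T(v,S)\le1$.*

*(ii) If $P$ is IV-faithful, Algorithm 1 returns the core of $G$ using $O(n^3)$ evaluations of $T$.*

*(iii) For sufficiently large state spaces, the positive IV-faithful distributions form a nonempty relatively open subset of $M_C(G)$.*

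Theorems 3 and 4 are proved in Appendix A.6. IV-faithfulness is much stronger than ordinary faithfulness, since weak dependences need not violate any inequality. Our construction for (iii) may also use exponentially many states. Part (i) needs no faithfulness: a violation always proves that some directed path from $\Pi$ to $v$ avoids $S$.

## 4 Conclusion

When hidden confounders do not overlap, observational equivalence has a graphical characterization and a polynomial-time test. Together with a C-DAG, it can force direct effects and confounders that no conditional independence reveals. With unrestricted confounding inside clusters and a bow-free cluster graph, the forced edges are exactly those on entry paths.

These are statements about models, and a single distribution can belong to several inequivalent models. Finding efficient tests for such cases remains open, as does extending Theorem 1 to overlapping confounders.

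## A Proofs

### A.1 Moves that preserve the model

We use three facts about entry paths.

**(E1)** If $S$ does not cut $v$, some entry path to $v$ avoids $S$. Indeed, a shortest path from outside $D(v)$ to $v$ that avoids $S$ is an entry path.

**(E2)** An edge $u\to v$ is in the core if and only if $pa(v)\setminus\{u\}$ does not cut $v$. One direction is (E1). For the other, truncate an entry path after $u\to v$. Being shortcut-free, it contains no other parent of $v$.

**(E3)** If $x\to v_1\to\dots\to v_k$ is an entry path with $k\ge2$, then $v_1\to\dots\to v_k$ is a v-path for $\{x,v_k\}$. This holds because $x\to v_1\leftrightarrow v_k$ and $x$ is nonadjacent to $v_2,\dots,v_k$.

**Lemma 1 (Cuts).** *If $S$ cuts $v$ in $G$, then $X_v$ is a function of $(X_S,U_{D(v)})$. If $G,H$ have the same districts and each $pa_H(v)$ cuts $v$ in $G$, then $M(G)\subseteq M(H)$. Every graph is equivalent to its core.*

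*Proof.* Let $A$ be the set of vertices with a directed path to $v$ avoiding $S$, including $v$. Then $A\subseteq D(v)$ and $pa(A)\subseteq A\cup S$. Solving the equations of $A$ in topological order proves the first claim.

For the second, the first claim gives equations on $H$ that the variables generated by $G$ satisfy. These equations have a unique solution because $H$ is acyclic.

Finally, the core parents of $v$ cut $v$ by (E1). This gives one inclusion, and the other holds because the core is a subgraph. ∎

**Lemma 2 (Splits; after Evans, 2016).** *Applying a split to $G$ gives an equivalent district graph $G'$.*

*Proof.* Let $I=\bigcup_{u\in D_1}in(u)$. A directed path from $D_2$ to $D_1$ in $G$ would pass through $I$. Every vertex of $I$ is a parent of all of $D_2$, so no such path exists. Thus $G'$ is acyclic.

In both graphs, $X_{D_1}$ is a function of $X_I$ and the hidden variable of $D_1$. To simulate $G'$ in $G$, combine the two hidden variables and let each vertex of $D_2$ recompute $X_{D_1}$.

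Conversely, write $X_{D_1}=F(X_I,U)$ in $G$. In $G'$, keep $U$ for $D_1$. Give $D_2$ an independent table $(U^{i,y})$, where $U^{i,y}$ has the law of $U$ given $F(i,U)=y$, or any law if that event is null. Each vertex of $D_2$ uses its old equation with $U^{X_I,X_{D_1}}$ in place of $U$. Then $Q_{D_1}Q_{D_2}=Q_{D_1\cup D_2}$, so (1) is unchanged. ∎

An edge $u\to v$ is *covered* if $pa(v)=pa(u)\cup\{u\}$. Reversing a covered edge between singleton districts preserves the model, since both orientations are splits of the graph with district $\{u,v\}$ and no directed edge between $u$ and $v$.

### A.2 Equivalent graphs have the same pattern

In this subsection $\alpha,\beta,\gamma$ are independent fair bits, and all unmentioned variables are identically zero.

**Lemma 3 (Parity).** *Let $a,b$ be nonadjacent in $H$, and let $Z\subseteq V\setminus\{a,b\}$. Suppose $M(H)$ contains the distribution*
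$$X_a=\alpha,\qquad X_b=\beta,\qquad X_z=\alpha\oplus\beta\quad(z\in Z).$$
*Then every $q\in Z$ with no parent in $Z$ lies in $Col(a,b)$.*

*Proof.* Suppose, by symmetry, that $b\mathbin{*\!\!\to}q$ fails. Write $s=X_a\oplus X_b$ and $U=U_{D(b)}$, and let $R$ collect the other hidden variables. The equations of $q,a,b$ have the form
$$s=f(X_a,R),\qquad X_a=g(s,U_{D(a)}),\qquad X_b=h(s,U).$$
Note that $X_a,X_b$ are dependent given $s$. There are three cases.

- *$b$ has no parent in $Z$.* Then $X_b$ is a nonconstant function of $U$. Fix $R$ and change $U$ to flip $X_b$. Exactly one of $X_a,s$ changes. But for fixed $R$ each is a function of the other, a contradiction.
- *$a$ has no parent in $Z$.* Then $(X_a,s)$ is a function of $R$. So $X_b$ is independent of $X_a$ given $s$, a contradiction.
- *Both have parents in $Z$.* The topologically first vertex of $Z\cup\{a,b\}$ lies in $Z$, so $s$ is a function of a single hidden variable. The hidden variables therefore remain independent given $s$. So do $X_a$ and $X_b$, a contradiction. ∎

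**Lemma 4 (Necessity).** *If $M(G)=M(H)$, then $G,H$ have the same pattern.*

*Proof.* By symmetry, it suffices at each stage to transfer a feature from $G$ to $H$.

*Skeleton.* The distribution $X_a=X_b=\alpha$ can be generated if $a,b$ are adjacent. If they are not, all their parents are zero. They are then functions of different hidden variables, hence independent.

*V-structures.* If $q\in Col(a,b)$ in $G$, let $X_a=U_{D(a)}=\alpha$ and $X_b=U_{D(b)}=\beta$. Then $q$ can read both bits and output $\alpha\oplus\beta$. Apply Lemma 3 with $Z=\{q\}$.

*W-structures.* A w-structure $a\to h\leftrightarrow l\leftarrow b$ of $G$ generates
$$(X_a,X_h,X_l,X_b)=(\alpha,\ \alpha\oplus\gamma,\ \beta\oplus\gamma,\ \beta).$$
In a realization on $H$, replace the equations outside $Y=\{a,h,l,b\}$ by the constant zero. Since $X_a,X_b$ are dependent given $(X_h,X_l)$, some factor of (1) involves both. Hence $a,b\in(D\cap Y)\cup pa_H(D\cap Y)$ for some district $D$ of $H$.

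The vertices $a,b$ are nonadjacent and $h,l\notin Col(a,b)$. This leaves only $a\to h\leftrightarrow l\leftarrow b$ and $a\to l\leftrightarrow h\leftarrow b$. The second option needs the adjacencies $a,l$ and $b,h$. In $G$ these would give the cycle $a\to h\to b\to l\to a$. So the first option holds.

*V-paths.* We use induction on the number $k$ of edges, for both graphs at once. The case $k=0$ is that of v-structures. Let $q_0\to\dots\to q_k$, $k\ge1$, be a v-path of $G$ for $\{a,b\}$. Its prefix on $Z=\{q_0,\dots,q_{k-1}\}$ is a v-path of $H$. We claim that $q_k$ has an $H$-parent in $Z$.

If $q_k\notin\{a,b\}$, copy $\alpha\oplus\beta$ along the path and apply Lemma 3 to $Z\cup\{q_k\}$.

Otherwise, say $q_k=b$. Acyclicity forces $b\leftrightarrow q_0$ in $G$. So $G$ generates
$$X_a=\alpha,\qquad X_z=\alpha\oplus\beta\ \ (z\in Z),\qquad X_b=\beta(1-X_{q_{k-1}})=\alpha\beta.$$
Suppose $b$ has no $H$-parent in $Z$. In a realization on $H$, $X_b$ is then a function of $U_{D(b)}$. Fix a value of $U_{D(b)}$ giving $X_b=1$. For every value of $U_{D(a)}$ we have $X_a=1$ and $X_Z=0$. Thus $a$ always outputs 1 when all its parents are zero. This contradicts the outcome $\alpha=\beta=0$ and proves the claim.

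Let $j$ be least with $q_j\to q_k$ in $H$. Then $q_0\to\dots\to q_j\to q_k$ is a v-path of $H$. If $j<k-1$, induction makes it a v-path of $G$, giving a shortcut of the original path. So $j=k-1$. ∎

### A.3 Reduced graphs with the same pattern

A *hook* of a district $D$ is a triple $(z,h,l)$ with $h,l\in D$, $z\in in(h)$ and $z$ nonadjacent to $l$. It gives a v-structure $h\in Col(z,l)$.

**Lemma 5 (Districts).** *If $G$ is reduced and $H$ has the same pattern, then every district $D$ of $G$ lies in one district of $H$.*

*Proof.* Inputs and hooks refer to $G$. Call $h,l\in D$ *linked* if their input sets are incomparable under inclusion, or if they are $v_1$ and $v_k$ on an entry path with $k\ge2$. Name them so that $h$ precedes $l$ in a fixed topological order of $G$. In both cases $Z=in(h)\setminus in(l)$ is nonempty. Every $z\in Z$ precedes $l$, so $(z,h,l)$ is a hook. In particular, $l\mathbin{*\!\!\to}h$ in $H$.

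**Step 1: linked vertices share an $H$-district.** We show that one of the following holds:

- (a) $h$ is an ancestor of $l$ in $H$.
- (b) There is a hook $(x,l,h)$.

For an entry path, (E3) gives (a). For incomparable inputs, take $x\in in(l)\setminus in(h)$. If $x$ is nonadjacent to $h$, we have (b). Otherwise $h\to x\to l$ in $G$, and $x\notin Col(z,l)$ for $z\in Z$. Either this path or its shortcut $h\to l$ is then a v-path for $\{z,l\}$, which gives (a).

In case (b), $h\mathbin{*\!\!\to}l$ in $H$. In both cases, $l\mathbin{*\!\!\to}h$ and acyclicity force $h\leftrightarrow l$ in $H$.

Call the connected components of the link relation *blocks*. Each block lies in one $H$-district. Every directed edge of $G$ inside $D$ lies on an entry path, and the later vertices of that path are all linked to $v_1$. So no directed edge of $G$ joins different blocks.

**Step 2: position of other vertices.** Let $h,l$ be linked, and let $b\in D$ lie in a different $H$-district. We claim that
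$$\begin{aligned}&h\to b,\ l\to b\text{ in }H\ \text{ and }\ in(b)\supseteq in(h)\cup in(l),\quad\text{or}\\&b\to h,\ b\to l\text{ in }H\ \text{ and }\ in(b)\subseteq in(h)\cap in(l).\end{aligned}\tag{2}$$
In $H$, the vertex $b$ is joined to $h$ and $l$ by directed edges. By Step 1, $in(b)$ is comparable with $in(h)$ and with $in(l)$.

For a hook $(z,h,l)$, we have $b\in Col(z,l)$ exactly when $z\in in(b)$. If $b\notin Col(z,l)$, an edge $h\to b$ in $H$ would be a v-path, and $G$ has no such edge. Therefore
$$z\in in(b)\ \Rightarrow\ l\to b\text{ in }H,\qquad z\notin in(b)\ \Rightarrow\ b\to h\text{ in }H.\tag{3}$$
The same holds for a hook $(x,l,h)$, with $h$ and $l$ exchanged.

Suppose $in(h),in(l)$ are incomparable. Then $in(b)$ contains both or is contained in both. Now (3) gives one of the two edges required in (2). The other follows from acyclicity in case (a), and from the second hook in case (b).

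Otherwise $in(l)\subsetneq in(h)$, and (a) holds. By (3) and acyclicity, each $z\in Z\cap in(b)$ puts $b$ after both $h,l$ in $H$, and each $z\in Z\setminus in(b)$ puts it before both. So $in(b)$ contains all of $Z$ or none of it. Comparability gives $in(b)\supseteq in(h)$ in the first case and $in(b)\subseteq in(l)$ in the second. This proves (2).

**Step 3: constructing a split.** For blocks, write $K\le K'$ if $K=K'$ or if $in(u)\subseteq in(v)$ for all $u\in K$, $v\in K'$. This is a preorder.

Blocks in different $H$-districts are comparable. For two singletons, this holds because they are not linked. Otherwise, (2) and connectedness show that all $H$-edges between the two blocks point the same way, and (2) then gives the inclusions.

Suppose $D$ meets more than one $H$-district. Choose a minimal block $K_0$. Let $\mathcal C$ consist of the blocks in its $H$-district, and let $\mathcal C'\ne\emptyset$ consist of the rest. Put
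$$\mathcal A=\{K\in\mathcal C:K\le K'\text{ for all }K'\in\mathcal C'\}.$$
Comparability and minimality give $K_0\in\mathcal A$. For $K''\in\mathcal C\setminus\mathcal A$, some $K'\in\mathcal C'$ satisfies $K'\le K''$. Hence every block in $\mathcal A$ is below every block outside $\mathcal A$. No directed edge joins different blocks, so $\bigcup\mathcal A$ and its complement form a split of $D$. This contradicts that $G$ is reduced. ∎

**Lemma 6 (Edges at confounded vertices).** *Reduced graphs $G,H$ with the same pattern have the same districts and agree on all edges at confounded vertices.*

*Proof.* Applying Lemma 5 in both directions shows that the districts agree. The hooks then agree, since the v-structures do. Directed edges inside districts lie on v-paths by (E3), so they agree too.

Let $D$ be a district with $|D|\ge2$, and let $t\notin D$. Let $\Delta\subseteq D$ contain the vertices whose edge to $t$ is oriented differently in $G$ and $H$. Suppose $\Delta\ne\emptyset$. Then $t$ is adjacent to all of $D$, since otherwise every edge from $t$ into $D$ would belong to a hook.

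**Claim.** For every hook $(z,h,l)$ of $D$, one of the following holds in both graphs:
$$\text{(A) }t\to h,\qquad\text{(B) }l\to t,\qquad\text{(C) }h\to t\to l.$$

Note that $z\ne t$. First suppose $z,t$ are nonadjacent. Then $t\to h$ exactly when $h\in Col(z,t)$, so $h\notin\Delta$. If $h\to t$, every edge $t\to y$ with $y\in D$, in either graph, belongs to a v-structure $z\to y\leftarrow t$ or a w-structure $z\to h\leftrightarrow y\leftarrow t$. This would give $\Delta=\emptyset$. So (A) holds.

Now suppose $z,t$ are adjacent. If $t\in Col(z,l)$, then (B) holds. Otherwise an edge $h\to t$ is a v-path for $\{z,l\}$, so again $h\notin\Delta$. If $t\to h$, then (A) holds. If $h\to t$, acyclicity gives $z\mathbin{*\!\!\to}t$. Since $t\notin Col(z,l)$, we obtain $t\to l$ in both graphs, which is (C). The claim is proved.

Choose $v\in\Delta$, and assume by symmetry that $t\to v$ in $G$. Let $D_1$ and $D_2$ be the parents and the children of $t$ in $D$, taken in $G$. By acyclicity, no edge of $G$ goes from $D_2$ to $D_1$.

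Take $u\in D_1$ and $z\in in_G(u)$. Then $z$ is an ancestor of every $y\in D_2$, so it is either an input of $y$ or nonadjacent to $y$. The triple $(z,u,v)$ satisfies none of (A)–(C), so it is not a hook, and $z\in in_G(v)$. For $y\in D_2$, the triple $(z,v,y)$ also satisfies none of them, so $z\in in_G(y)$. Since $G$ has no split, $D_1=\emptyset$.

Thus $t$ points to all of $D$ in $G$, and (B) never holds. By the claim, no hook $(z,h,l)$ has $h\in\Delta$. Also, $\Delta$ is the set of $H$-parents of $t$ in $D$.

If $\Delta\ne D$, then in $H$ each input of a vertex in $\Delta$ is an ancestor of every $y\in D\setminus\Delta$. It forms no hook with $y$, so it is an input of $y$. By acyclicity no edge goes from $D\setminus\Delta$ to $\Delta$. So $(\Delta,D\setminus\Delta)$ is a split of $H$, a contradiction.

If $\Delta=D$, there are no hooks. The topologically last vertex $l$ of $D$ then has every input of $D$ as a parent. So $(D\setminus\{l\},\{l\})$ is a split, again a contradiction. ∎

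### A.4 Proof of Theorem 1

(i)⇒(ii) is Lemma 4.

(ii)⇒(iii). Lemmas 1, 2 and 4 show that reduction preserves the pattern. So Lemma 6 applies to $G^*,H^*$, and their underlying DAGs have the same adjacencies.

Consider $a\to q\leftarrow b$ in one of them, with no directed edge between $a$ and $b$. If $q$ is confounded or $a\leftrightarrow b$, Lemma 6 gives the same edges in the other graph. Otherwise $q\in Col(a,b)$ and $D(q)=\{q\}$, so the common pattern gives them. The DAGs therefore have the same skeleton and v-structures, and are Markov equivalent (Verma and Pearl, 1990).

(iii)⇒(i). Chickering (1995, Theorem 2) shows that two Markov equivalent DAGs are connected by a sequence of covered edge reversals that reverses only the edges on which they differ. Here those edges join singleton districts, so each reversal preserves the model.

For the running time, (E2) computes the core by reachability. To find splits, draw an arc from $y$ to $v$ in a district whenever $y\to v$ or $in(v)\not\subseteq in(y)$. A split is exactly a partition into nonempty $D_1,D_2$ with no arc from $D_2$ to $D_1$, so it can be found from the strongly connected components. A reduction uses fewer than $n$ splits, with at most $n^2$ edge deletions before, between or after them. Condition (iii) is then checked directly. ∎

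### A.5 Proof of Theorem 2

Let $\mathcal R$ consist of the DAGs defining $E$, equipped with the districts of $G^*$. The reversal argument above gives $\mathcal R\subseteq\mathcal K$. Reduction preserves compatibility, so by Theorem 1 every reduction of a member of $\mathcal K$ lies in $\mathcal R$.

We use results of Hauser and Bühlmann (2012). Fix a family of vertex sets that includes $\emptyset$. Consider the DAGs Markov equivalent to a given DAG that agree with it on every edge with exactly one endpoint in some set of the family. Their essential graph is computable in polynomial time and is a chain graph with chordal components. The DAGs are obtained by orienting each component acyclically without v-structures, and any chosen vertex can be made the source of its component.

Take the family consisting of $\emptyset$, the clusters, and the singletons of confounded vertices of $G^*$. This computes $E$. It also shows that for each district $D_1$, some $K\in\mathcal R$ has $pa_K(D_1)=pa_E(D_1)$.

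Part (i) follows because reduction only refines districts and $G^*\in\mathcal K$. Part (ii) follows because every directed edge inside a district of $G^*$ lies on a v-path.

For (iii), the edge $u\to v$ must be present in $E$, since $\mathcal R\subseteq\mathcal K$. If $D_2$ absorbs $D_1$, choose $K$ as above, merge $D_1$ with $D_2$, and delete the directed edges between them. The result is compatible, and applying the split $(D_1,D_2)$ gives back $K$. So it belongs to $\mathcal K$, and it lacks $u\to v$.

Conversely, suppose $u\to v$ in $E$, and some $H\in\mathcal K$ lacks this edge or has $u\leftrightarrow v$. Edges between districts survive reduction, so in either case $u\leftrightarrow v$ in $H$. In particular, $D_1,D_2$ lie in one cluster.

While reducing $H$, some split $(A_1,A_2)$ separates $u$ from $v$. Since $u\to v$ in $H^*$, we have $D_1\subseteq A_1$ and $D_2\subseteq A_2$. From that split on, $A_1\cup pa(A_1)\subseteq pa(y)$ for every $y\in A_2$. Hence $D_1\cup pa_E(D_1)\subseteq pa_{H^*}(y)$ for all $y\in D_2$.

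Each edge from $D_1$ to $D_2$ is directed in $E$, because it equals $u\to v$ or has a confounded endpoint. By acyclicity, the edges from $pa_E(D_1)$ to $D_2$ are directed in $E$ too. Thus $D_2$ absorbs $D_1$. ∎

### A.6 Proofs of Theorems 3 and 4

**Lemma 7 (Cuts determine the core).** *If each test $T(y,S)>1$ is replaced by "$S$ does not cut $y$", Algorithm 1 returns the core using $O(n^3)$ tests.*

*Proof.* For $y\in Y\cap C$ and $Y\subseteq W$, the set $W\setminus Y$ fails to cut $y$ exactly when $Y$ contains a directed path from $\Pi$ to $y$.

We maintain two properties: $A$ contains no parent of $v$, and each vertex of $A$ is reachable from $\Pi$ within $A$. The vertex $u$ of step 2 is reachable within $A\cup\{u\}$. So step 3 puts $u$ in $B$ exactly when $u\to v$, and both properties persist. By (E2), every vertex put in $B$ is a core parent.

Conversely, a core parent is reachable from $\Pi$ along a path that avoids $v$ and its other parents. By induction along this path, all its vertices are processed before termination. Each $v$ requires $O(n^2)$ tests. ∎

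**Proof of Theorem 3.** Let $U_C$ collect the hidden causes of cluster $C$. We may let every vertex of $C$ read all of $U_C$. The proof of Lemma 1 then applies unchanged. It shows that the cut condition implies inclusion, and that taking the core preserves the model.

Now assume $M_C(G)\subseteq M_C(H)$, and suppose $S$ does not cut $v$ in $G$. Take an entry path $x\to v_1\to\dots\to v_k=v$ avoiding $S$. Copy a fair bit along it and set all other variables to zero.

Consider a realization of this distribution on $H$. No $v_i$ is a parent of $x$, because the cluster graph is acyclic. So $X_x$ is a function of the hidden causes of its own cluster. By bow-freeness, these are independent of the hidden causes of the cluster of $v$. Since $X_{v_i}=X_x$, each $v_i$ must have an $H$-parent on the path. Following these parents backwards from $v$ leads to $x$. Thus $S$ does not cut $v$ in $H$.

Every cut of $H$, including $pa_H(v)$, is therefore a cut of $G$. Equal models give equal cuts, and hence equal cores by Lemma 7. The last claim follows because each DAG contains its core. ∎

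**Proof of Theorem 4.** (i) If $S$ cuts $v$, then $X_v=g(X_S,U_C)$ for some $g$. In a C-DAG, $U_C$ is independent of $X_\Pi$. Hence, for $\pi$ agreeing with $s$,
$$P(X_v=y,\ X_{S\cap C}=s_{S\cap C}\mid X_\Pi=\pi)\le\Pr[g(s,U_C)=y].$$
Maximizing over $\pi$ and summing over $y$ gives $T(v,S)\le1$.

(ii) This follows from (i), IV-faithfulness and Lemma 7.

(iii) Give every variable the state 0 and one state for each entry path. A variable outputs the path $p$ if it is a noninitial vertex of $p$ and its predecessor on $p$ has value $p$. Ties are broken by a fixed order, and the default output is 0. Independently, with probability $\varepsilon$, each variable instead outputs a uniformly random state. The resulting distribution is positive.

Suppose $S$ does not cut $v\in C$, and let $p$ be an entry path to $v$ avoiding $S$. Compare the all-zero value of $X_\Pi$ with the value that equals $p$ at the start of the path and zero elsewhere. If no variable of $C$ is randomized, both give $X_S=0$, and they give $X_v=0$ and $X_v=p$ respectively. Therefore
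$$T(v,S)\ge2(1-\varepsilon)^n>1$$
for small $\varepsilon$. Positivity and these finitely many strict inequalities are open conditions. ∎
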